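\documentclass[runningheads, envcountsame, a4paper]{llncs}
\usepackage[square, authoryear, comma]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\renewcommand{\bibsection}{\section*{References}}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trace}{\operatorname{trace}}

\title{Expected Risk Bounds \\ for Conditional Kernel Mean Embeddings \\
without Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Expected Risk Bounds without Rademacher Complexity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Conditional kernel mean embeddings with categorical targets estimate class
probabilities by solving one linear system. Hsu, Nock, and Ramos select their
hyperparameters by minimizing an upper bound on the expected risk, which they
derive from a uniform concentration theorem and the contraction principle for
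Rademacher averages. We prove this bound in a few lines, using only the
Cauchy--Schwarz inequality and $\log u \leq u - 1$. The resulting statement is
stronger. It holds for every sample, has no confidence term, and lowers the
multiplier of the complexity penalty from $4e$ to $1$, which is optimal for
general kernel families. The proof also exposes a limitation: the bound never
falls below the largest value of the loss that it controls.
\end{abstract}

\section{Introduction}

A conditional mean embedding (CME) represents a conditional distribution by a
family of elements of a reproducing kernel Hilbert space (RKHS)
\citep{song2009}. When the targets are class labels, its empirical version is a
classifier, determined by the training data, kernel hyperparameters $\theta$,
and a regularization hyperparameter $\lambda$.

To choose $(\theta, \lambda)$, \citet{hsu2018} add a complexity penalty
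$4e \, r(\theta, \lambda)$ to a clipped empirical cross entropy. Their main
result, Theorem~4 of that paper, states that this objective plus a confidence
term bounds the expected risk with high probability, for all hyperparameters at
once. Its derivation rests on two general theorems about empirical processes.

How much of this machinery does the result require? We show that it requires
none. The loss in the expected risk is at most $1$. The quantity $r$ bounds
every output of the classifier, so every term of the empirical risk is at least
$1 - r$. The theorem follows from these two facts. Specifically, we: (1) give a
self-contained proof of the full theorem, (2) obtain from the same proof a
deterministic bound with multiplier $1$ in place of $4e$, and (3) show that no
smaller multiplier works in general, even in the original probabilistic form.

\section{Background and Related Work}

No result cited in this section is used in our proofs.

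\subsection{Conditional Mean Embeddings and Hyperparameter Learning}

CMEs were introduced by \citet{song2009}. \citet{grunewalder2012} identified
their empirical estimates with vector valued ridge regressors, which leads to
tuning by cross validation. \citet{hsu2018} proposed their risk bound as an
alternative for categorical targets. Subsequent work uses other objectives,
such as a marginal surrogate likelihood \citep{hsu2019}. We know of no proof of
the risk bound other than the original one, and take it as our point of
comparison.

\subsection{Rademacher Complexity}
\label{sec:rademacher}

The argument of \citet[Appendix B]{hsu2018} has four stages. First, the
Cauchy--Schwarz inequality bounds the Rademacher complexity of a class of
embeddings with bounded weights and features. Second, Theorem~8 of
\citet{bartlett2002}, which relies on symmetrization and McDiarmid's
inequality, compares expected and empirical risks over this class. Third, the
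contraction principle \citep{ledoux1991} and a Lipschitz estimate remove the
loss from the complexity term. Fourth, the outcome is applied to a class built
around each given pair $(\theta, \lambda)$. Our proof keeps the Cauchy--Schwarz
step, which is the standard bound on point evaluation in an RKHS
\citep{aronszajn1950}, and replaces the rest by one scalar inequality.

The closest precedent for our approach is due to \citet{srebro2006}. They
showed that certain bounds of \citet{lanckriet2004} on the error probability of
classifiers with learned kernels always exceed one; see also the account in
\citet[Section 1]{cortes2009}. We find the same phenomenon for a different
bound and loss, and use it as a method of proof.

\section{Multiclass Conditional Embeddings}
\label{sec:mce}

This section fixes the setting, following the definitions of \citet{hsu2018}.
Inputs lie in a measurable space $\cX$ and labels in
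$\mathbb{N}_{m} := \{1, \dots, m\}$. Let $\Theta$ be any set and let
$\Lambda \subseteq (0, \infty)$. For each $\theta \in \Theta$, let
$k_{\theta} : \cX \times \cX \to \mathbb{R}$ be a kernel, meaning that its Gram
matrices are symmetric and positive semidefinite. We assume that each
$k_{\theta}(x, \cdot)$ is measurable, so that expected risks are defined.

Given training observations $\{x_{i}, y_{i}\}_{i = 1}^{n}$, write
$K_{\theta} := \{k_{\theta}(x_{i}, x_{j})\}_{i, j = 1}^{n}$ and
$\mathbf{k}_{\theta}(x) := \{k_{\theta}(x_{i}, x)\}_{i = 1}^{n}$. Let
$\mathbf{Y} \in \{0, 1\}^{n \times m}$ have $(i, c)$ entry $1$ exactly when
$y_{i} = c$. The \emph{multiclass conditional embedding} (MCE) is
\begin{equation}
  \bff_{\theta, \lambda}(x) := V_{\theta, \lambda}^{T} \mathbf{k}_{\theta}(x)
  \in \mathbb{R}^{m}, \qquad
  V_{\theta, \lambda} := (K_{\theta} + n \lambda I)^{-1} \mathbf{Y}.
  \label{eq:mce}
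\end{equation}
We denote its entries by $f_{c}(x)$, $c \in \mathbb{N}_{m}$. Its complexity is
measured by\footnote{As in the source, one may take the supremum to be finite.
If it is infinite, our results remain valid with $r = \infty$ when the trace is
positive and $r = 0$ when it is zero.}
\begin{equation}
  r(\theta, \lambda) :=
  \sqrt{\trace(V_{\theta, \lambda}^{T} K_{\theta} V_{\theta, \lambda}) \,
  \sup_{x \in \cX} k_{\theta}(x, x)}.
  \label{eq:r}
\end{equation}
For $\epsilon \in (0, 1)$, the clipped cross entropy loss is
\begin{equation}
  \cL_{\epsilon}(y, \bff(x)) := - \log{[f_{y}(x)]_{\epsilon}^{1}}, \qquad
  [z]_{\epsilon}^{1} := \min\{\max\{z, \epsilon\}, 1\}.
  \label{eq:loss}
\end{equation}
Expectations are over a test pair $(X, Y)$ with an arbitrary distribution
$\mathbb{P}_{XY}$, with the classifier held fixed.

\section{Hyperparameter Learning with Deterministic Bounds}
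\label{sec:bounds}

We now state the results, whose proofs are in Appendix~\ref{app:bounds}. The
only property of an MCE that we need is that $r$ bounds its outputs.

\begin{lemma}[MCE Output Bound]
\label{lem:output}
For all $\theta \in \Theta$, $\lambda \in \Lambda$, $x \in \cX$, and
$c \in \mathbb{N}_{m}$, we have $|f_{c}(x)| \leq r(\theta, \lambda)$.
\end{lemma}

A small penalty therefore forces small probability estimates, and with them a
large cross entropy. This places the constant $1$ between the two sides of the
risk bound.

\begin{theorem}[MCE Deterministic Expected Risk Bound]
\label{thm:main}
Take any training observations, any $N \geq 1$, and any points
$(X_{1}, Y_{1}), \dots, (X_{N}, Y_{N}) \in \cX \times \mathbb{N}_{m}$. For all
$\theta \in \Theta$, $\lambda \in \Lambda$, and $\epsilon \in (0, e^{-1}]$,
\begin{equation}
  \mathbb{E}[\cL_{e^{-1}}(Y, \bff_{\theta, \lambda}(X))] \;\leq\; 1 \;\leq\;
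  \frac{1}{N} \sum_{i = 1}^{N}
  \cL_{\epsilon}(Y_{i}, \bff_{\theta, \lambda}(X_{i})) + r(\theta, \lambda).
  \label{eq:main}
\end{equation}
\end{theorem}

Enlarging the right hand side gives the main theorem of
\citet[Theorem 4]{hsu2018}.

\begin{corollary}[The Risk Bound of Hsu, Nock, and Ramos]
\label{cor:hnr}
Fix $n \geq 1$, $\beta \in (0, 1)$, and training observations
$\{x_{i}, y_{i}\}_{i = 1}^{n}$. Draw $\{X_{i}, Y_{i}\}_{i = 1}^{n}$
independently from $\mathbb{P}_{XY}$. With probability at least $1 - \beta$,
and in fact for every draw,
\begin{equation}
  \mathbb{E}[\cL_{e^{-1}}(Y, \bff_{\theta, \lambda}(X))] \leq
  \frac{1}{n} \sum_{i = 1}^{n}
  \cL_{\epsilon}(Y_{i}, \bff_{\theta, \lambda}(X_{i}))
  + 4e \, r(\theta, \lambda) + \sqrt{\frac{8}{n} \log{\frac{2}{\beta}}}
  \label{eq:hnr}
\end{equation}
holds simultaneously for all $\theta \in \Theta$, $\lambda \in \Lambda$, and
$\epsilon \in (0, e^{-1})$.
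\end{corollary}

The middle term of \eqref{eq:main} also shows the limits of the result. Neither
\eqref{eq:main} nor \eqref{eq:hnr} can certify an expected risk below $1$, a
bound that every classifier satisfies. This does not contradict the experiments
of \citet{hsu2018}, in which $r$ is a useful regularizer, but it means that
\eqref{eq:hnr} does not explain them.

\subsection{Extensions}

\paragraph{Data Dependent Choices}

In the fourth stage of the original argument (Section~\ref{sec:rademacher}),
the event of probability $1 - \beta$ depends on the chosen pair
$(\theta, \lambda)$. A further step would be needed to obtain a single event
for all pairs, as the theorem asserts. The original statement also fixes the
training set before the sample is drawn, whereas the learning algorithm uses
the same data in both roles. Theorem~\ref{thm:main} has no exceptional event,
so it settles both points. It applies equally to training batches and
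validation batches of any sizes, however they are selected.

\paragraph{Smaller Multipliers}

On experimental grounds, \citet[Section 4.1]{hsu2018} suggest that the bound
might hold with a multiplier $\tau < 4e$. Theorem~\ref{thm:main} confirms this
for all $\tau \geq 1$. Without restrictions on the kernel family, this range
cannot be enlarged.

\begin{proposition}[Optimality of the Unit Multiplier]
\label{prop:optimal}
Let $\Lambda = (0, \infty)$. There are a distribution $\mathbb{P}_{XY}$ and a
family of kernels bounded by $1$ with the following property. Let
$\tau \in [0, 1)$, $\beta \in (0, 1)$, and
$n > 8 \log(2 / \beta) / (1 - \tau)^{2}$. For almost every training set and
sample drawn from $\mathbb{P}_{XY}$, some $(\theta, \lambda)$ violates
\eqref{eq:hnr} with $4e$ replaced by $\tau$, for every
$\epsilon \in (0, e^{-1})$.
\end{proposition}

\section{Conclusion and Future Work}

The expected risk bound for MCE hyperparameters follows from a bound on point
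evaluations and a tangent line to the logarithm. It holds deterministically,
and its optimal multiplier is $1$. By Proposition~\ref{prop:optimal}, a version
whose multiplier vanishes as $n$ grows must restrict the kernel family or
account for its size. This has been done for margin classifiers
\citep{srebro2006, cortes2009}, and doing so for the families used with MCEs
may help to explain the practical value of $r(\theta, \lambda)$.

\begin{thebibliography}{}

\bibitem[Aronszajn(1950)]{aronszajn1950}
Aronszajn, N. (1950).
\newblock Theory of reproducing kernels.
\newblock {\em Transactions of the American Mathematical Society},
68(3):337--404.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
Bartlett, P.~L. and Mendelson, S. (2002).
\newblock Rademacher and Gaussian complexities: Risk bounds and structural
results.
\newblock {\em Journal of Machine Learning Research}, 3:463--482.

\bibitem[Cortes et~al.(2009)]{cortes2009}
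Cortes, C., Mohri, M., and Rostamizadeh, A. (2009).
\newblock New generalization bounds for learning kernels.
\newblock arXiv:0912.3309.

\bibitem[Gr{\"u}new{\"a}lder et~al.(2012)]{grunewalder2012}
Gr{\"u}new{\"a}lder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton,
A., and Pontil, M. (2012).
\newblock Conditional mean embeddings as regressors.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Hsu et~al.(2018)]{hsu2018}
Hsu, K., Nock, R., and Ramos, F. (2018).
\newblock Hyperparameter learning for conditional kernel mean embeddings with
Rademacher complexity bounds.
\newblock In {\em ECML PKDD}. arXiv:1809.00175.

\bibitem[Hsu and Ramos(2019)]{hsu2019}
Hsu, K. and Ramos, F. (2019).
\newblock Bayesian learning of conditional kernel mean embeddings for automatic
likelihood-free inference.
\newblock arXiv:1903.00863.

\bibitem[Lanckriet et~al.(2004)]{lanckriet2004}
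Lanckriet, G., Cristianini, N., Bartlett, P., El~Ghaoui, L., and Jordan, M.
(2004).
\newblock Learning the kernel matrix with semidefinite programming.
\newblock {\em Journal of Machine Learning Research}, 5:27--72.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991).
\newblock {\em Probability in Banach Spaces: Isoperimetry and Processes}.
\newblock Springer.

\bibitem[Song et~al.(2009)]{song2009}
Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009).
\newblock Hilbert space embeddings of conditional distributions with
applications to dynamical systems.
\newblock In {\em International Conference on Machine Learning}, pages
961--968.

\bibitem[Srebro and Ben-David(2006)]{srebro2006}
Srebro, N. and Ben-David, S. (2006).
\newblock Learning bounds for support vector machines with learned kernels.
\newblock In {\em Conference on Learning Theory}.

\end{thebibliography}

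\appendix

\section{Deterministic Bounds}
\label{app:bounds}

The first subsection contains the entire proof of the risk bound. The second is
independent of it and concerns only optimality. We omit the dependence on
$(\theta, \lambda)$ where it is clear.

\subsection{Expected Risk Bounds}

\begin{proof}[of Lemma~\ref{lem:output}]
By \eqref{eq:mce}, $f_{c} = \sum_{i = 1}^{n} V_{ic} \, k(x_{i}, \cdot)$. This
function lies in the RKHS of $k$ and has $\|f_{c}\|^{2} = (V^{T} K V)_{cc}$.
These $m$ squared norms are nonnegative and sum to $\trace(V^{T} K V)$. The
reproducing property and the Cauchy--Schwarz inequality give
\[
  f_{c}(x)^{2} = \langle f_{c}, k(x, \cdot) \rangle^{2}
  \leq \|f_{c}\|^{2} \, k(x, x)
  \leq \trace(V^{T} K V) \, k(x, x) \leq r^{2},
\]
as claimed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $[z]_{e^{-1}}^{1} \geq e^{-1}$ for all $z$, we have
$\cL_{e^{-1}} \leq 1$ everywhere. This gives the first inequality.

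For the second, fix any $(x, y)$ and put $u := [f_{y}(x)]_{\epsilon}^{1}$. If
$f_{y}(x) \leq \epsilon$, then $u = \epsilon \leq e^{-1}$, so
$-\log u \geq 1$. Otherwise $0 < u \leq f_{y}(x) \leq r$ by
Lemma~\ref{lem:output}, so $-\log u \geq 1 - u \geq 1 - r$. In both cases
\[
  \cL_{\epsilon}(y, \bff(x)) + r \geq 1.
\]
Averaging over $(x, y) = (X_{i}, Y_{i})$, $i = 1, \dots, N$, completes the
proof. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:hnr}]
Take $N = n$ in Theorem~\ref{thm:main}, which holds for every sample and every
$(\theta, \lambda, \epsilon)$. Then use $r \leq 4e \, r$ and the nonnegativity
of the square root in \eqref{eq:hnr}. \qed
\end{proof}

\subsection{Optimality of the Multiplier}

The construction adapts the textbook example of a class that fails the uniform
law of large numbers, the indicators of finite subsets of an interval.

\begin{proof}[of Proposition~\ref{prop:optimal}]
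Let $X$ be uniform on $\cX = [0, 1]$ and let $Y = 1$. Let $\Theta$ consist of
the finite subsets of $[0, 1]$, and set
$k_{\theta}(x, x') := \chi_{\theta}(x) \chi_{\theta}(x')$, where
$\chi_{\theta}$ is the indicator function of $\theta$. Almost surely all labels
$y_{i}$ and $Y_{i}$ equal $1$. On this event, choose
$\theta := \{x_{1}, \dots, x_{n}, X_{1}, \dots, X_{n}\}$ and
$\lambda \in (0, 1]$.

Let $\one \in \mathbb{R}^{n}$ be the vector of ones. Then $K = \one \one^{T}$
and $(K + n \lambda I) \one = n (1 + \lambda) \one$. The first column of $V$ is
therefore $\one / (n (1 + \lambda))$, and its other columns vanish. Hence
\[
  f_{1}(x) = \frac{\chi_{\theta}(x)}{1 + \lambda}, \qquad
  r = \frac{1}{1 + \lambda}.
\]
Since $\theta$ is finite, $f_{1}(X) = 0$ almost surely, and the left hand side
of \eqref{eq:hnr} equals $1$. On the sample,
$f_{1}(X_{i}) = 1 / (1 + \lambda) \in [1/2, 1)$, so no clipping occurs for any
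$\epsilon \in (0, e^{-1})$. With multiplier $\tau$, the right hand side of
\eqref{eq:hnr} is thus
\[
  \log(1 + \lambda) + \frac{\tau}{1 + \lambda}
  + \sqrt{\frac{8}{n} \log{\frac{2}{\beta}}}.
\]
As $\lambda \to 0$ this tends to $\tau + \sqrt{(8 / n) \log(2 / \beta)}$, which
is less than $1$ by the assumption on $n$. The inequality therefore fails for
all sufficiently small $\lambda$. \qed
\end{proof}

\end{document}
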